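# On the Cost of the Equivalence Between Precision-Recall and Lorenz Curves Beyond Two Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two distributions, the precision-recall (PR), ROC and Lorenz curves are equivalent, and converting one into another does not amplify errors. We determine how much of this survives for $K\ge3$ distributions. The Lorenz diagram can still be recovered from the PR surfaces, through an explicit differential operator of order $K-2$. However, if the PR surfaces are known within $\varepsilon$ and $\ell=\log(e/\varepsilon)$, the worst-case uncertainty on the diagram is of order $1$ for $\ell\le\sqrt K$, of order $K/\ell^2$ for $\sqrt K\le\ell\le K$, and of order $(\varepsilon\ell)^{1/(K-1)}/K$ beyond. Upper and lower bounds match up to absolute constants for all $K\ge3$ and all $\varepsilon$. We also treat ROC bodies, and we show that the worst case is attained by the additive term of a multi-source domain adaptation bound.

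**Keywords:** trade-off curve, Lorenz zonoid, stability, approximate inclusion-exclusion, domain adaptation

| Known within $\varepsilon$ | $K=2$ | $K\ge3,\ \ell\le K$ | $K\ge3,\ \ell\ge K$ |
|---|---|---|---|
| PR surfaces | $\varepsilon$ | $\min(1,K/\ell^2)$ | $(\varepsilon\ell)^{1/(K-1)}/K$ |
| ROC body ($\varepsilon\le K^{-5}$) | $\varepsilon$ | $1/\ell$ | $(\varepsilon\ell)^{1/(K-1)}/K$ |

*Table 1: Order of the worst-case uncertainty on the Lorenz diagram. The case $K=2$ follows from Siry et al. (2023). The other entries are Theorems 12 and 13.*

## 1. Introduction

Precision-recall curves describe the trade-off between the fidelity and the diversity of a generative model (Sajjadi et al., 2018; Simon et al., 2019). Siry et al. (2023) proved that the PR curve of two distributions is related to their Lorenz curve by a Legendre transform, and that the ROC curve is a reflection of the Lorenz curve. They used this duality to write a domain adaptation bound in terms of precision. Many comparisons involve more than two distributions, for instance one target and several sources. All three curves extend to this setting, so one may ask how far their equivalence extends.

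The qualitative answer is known in convex geometry. The Lorenz diagram becomes a zonoid (Koshevoy and Mosler, 1996). The ROC curve becomes the ROC body of multiclass classification (see, e.g., Feng et al., 2026), which is a max-zonoid (Molchanov, 2008). For positive random vectors, these two bodies determine each other (Wang and Stoev, 2010; Molchanov et al., 2014, Proposition 7). These uniqueness theorems are the closest earlier results, and they provide no rate. The stability estimates that we know of start from the zonoid or from linear projections (Bourgain and Lindenstrauss, 1988; Bobkov and Götze, 2024), whereas here the zonoid is the unknown.

Approximate inclusion-exclusion is also related. It estimates the probability of a union, or of another symmetric combination of events, from their low-order intersections (Linial and Nisan, 1990; Kahn et al., 1996; Sherstov, 2009). The threshold $\sqrt K$ originates there, and we borrow polynomial tools from that literature.

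In this work, we find the optimal stability of the conversion, jointly in the accuracy and in the number of distributions (Table 1). Section 2 gives the definitions. Section 3 derives an inversion formula (§3.1), bounds its sensitivity (§3.2), and builds examples (§3.3) showing that no other method does better (§3.4, §3.5). Section 4 turns to domain adaptation.

## 2. Background on trade-off surfaces

A *family* $\mathbf P=(P_1,\dots,P_K)$ consists of distributions on a measurable space $\Omega$, with densities $p=(p_1,\dots,p_K)$ relative to some measure $\mu$. For a continuous function $g(x)$ on $\mathbb R_+^K$, positively homogeneous of degree one, and for two families, we write
$$I_{\mathbf P}(g)=\int g(p)\,d\mu,\qquad \nu(g)=I_{\mathbf P}(g)-I_{\mathbf P'}(g).$$
Note that $\nu$ vanishes on linear functions.

Throughout, $\varepsilon\in(0,1]$ and $\ell=\log(e/\varepsilon)$, so that $\varepsilon\ell\le1$. The letters $c,C$ denote positive **absolute** constants, which may change from line to line, and $\asymp$ means equality up to such constants. The Fourier transform is $\hat f(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$.

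### 2.1 Precision-recall surfaces

The PR set of a subfamily $(P_i)_{i\in S}$ consists of the vectors $\alpha\in\mathbb R_+^S$ for which some distribution $\mu'$ satisfies $\mu'\ll P_i$ and $P_i\ge\alpha_i\mu'$ for all $i\in S$.

**Definition 1.** For a probability vector $\pi$ with support $S\subset\{1,\dots,K\}$, let $B_\pi(\mathbf P)=I_{\mathbf P}(\min_{i\in S}\pi_ix_i)$. The PR distance between two families is
$$d_{\rm PR}=\sup_\pi|B_\pi(\mathbf P)-B_\pi(\mathbf P')|.$$

For $t>0$, the point $(t/\pi_i)_{i\in S}$ is in the PR set exactly when $\bigwedge_{i\in S}\pi_iP_i$ has mass at least $t$. Hence $(B_\pi/\pi_i)_{i\in S}$ parameterizes the PR surface of the subfamily, and $|S|B_\pi$ is the harmonic mean of the coordinates, or $F^1$ score. The distance $d_{\rm PR}$ compares the surfaces of *all* subfamilies. By homogeneity,
$$\big|\nu\big(\min_{i\in S}\lambda_ix_i\big)\big|\le d_{\rm PR}\sum_{i\in S}\lambda_i\qquad(\lambda\ge0).\tag{1}$$

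### 2.2 Lorenz diagrams and ROC bodies

**Definition 2.** The Lorenz diagram and the ROC body of $\mathbf P$ are
$$\mathrm{LD}(\mathbf P)=\Big\{\Big(\int f\,dP_i\Big)_i:0\le f\le1\Big\},\qquad \mathrm{ROC}(\mathbf P)=\Big\{\Big(\int f_i\,dP_i\Big)_i:f_i\ge0,\ \sum_if_i\le1\Big\}.$$
We denote by $d_{\rm LD}$ and $d_{\rm ROC}$ the corresponding Hausdorff distances for the supremum norm.

These convex sets have support functions $u\mapsto I_{\mathbf P}(\max(0,\langle u,x\rangle))$ and $u\mapsto I_{\mathbf P}(\max(0,u_1x_1,\dots,u_Kx_K))$. The Hausdorff distance is the largest gap between support functions over $\|u\|_1\le1$. Splitting $u$ according to its signs gives
$$d_{\rm LD}=\sup\big|\nu(\min(a_+,a_-))\big|,\qquad d_{\rm ROC}=\sup\big|\nu(\max_iv_ix_i)\big|,\qquad a_\pm=\sum_{i\in A_\pm}v_ix_i.\tag{2}$$
The suprema run over weights $v\ge0$ with $\sum_iv_i\le1$ and over partitions of the indices into nonempty sets $A_+,A_-$. Thus the Lorenz diagram records the PR curves between *mixtures* of the distributions.

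For $K=2$, Eq. (2) gives $d_{\rm LD}=d_{\rm ROC}=d_{\rm PR}$. This is the metric form of the equivalence of Siry et al. (2023). From now on $K\ge3$, and we study
$$\omega_K(\varepsilon)=\sup\{d_{\rm LD}:d_{\rm PR}\le\varepsilon\},\qquad\omega_K^{\rm ROC}(\varepsilon)=\sup\{d_{\rm LD}:d_{\rm ROC}\le\varepsilon\},$$
where the suprema run over all pairs of families.

## 3. Relationships between trade-off surfaces

PR surfaces involve minima of densities, while the Lorenz diagram involves sums. We pass from minima to maxima by inclusion-exclusion, and from maxima to sums by averaging over random weights. The first step accounts for the threshold $\sqrt K$, and the second for the exponent $1/(K-1)$.

### 3.1 An inversion formula

The following fact is classical. It underlies the Williamson transform (see McNeil and Nešlehová, 2009). We write $\Lambda_n(s)=\prod_{j=1}^n\frac j{j+s}$.

**Lemma 3.** *Let $\theta$ be uniform on the probability simplex of $\mathbb R^n$, let $b$ belong to that simplex, and let $U=\min_{i:b_i>0}\theta_i/b_i\in[0,1]$. For $0\le y<1$, the event $\{U\ge y\}$ has probability $(1-y)^{n-1}$, and conditionally on it $\theta$ has the law of $yb+(1-y)\theta$. Moreover, $\mathbb EU^s=\Lambda_{n-1}(s)$ for $\operatorname{Re}s>-1$.*

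*Proof.* The event is the image of the simplex under the homothety $\theta\mapsto yb+(1-y)\theta$. The moments are Beta integrals. ∎

Fix $v$ and $A_\pm$ as in (2). Let $(\theta_i)_{i\in A_+}$ and $(\theta_i)_{i\in A_-}$ be independent and uniform on their simplices. Set
$$M_\pm=\max_{i\in A_\pm}\frac{v_ix_i}{\theta_i},\qquad g_t(y,z)=\min(e^{t/2}y,\,e^{-t/2}z),$$
$$h_{\mathbf P}(t)=I_{\mathbf P}\big(g_t(a_+,a_-)\big),\qquad H_{\mathbf P}(t)=\mathbb E\,I_{\mathbf P}\big(g_t(M_+,M_-)\big).$$
The values $h_{\mathbf P}(0)$ describe the Lorenz diagram. The function $H_{\mathbf P}$ is read from the PR surfaces, because
$$\min\Big(\max_{A_+}y_i,\ \max_{A_-}y_i\Big)=\sum_{S\text{ meeting }A_+\text{ and }A_-}(-1)^{|S|}\min_{i\in S}y_i.$$

**Theorem 4.** *The function $H_{\mathbf P}$ has $K-2$ bounded continuous derivatives, and*
$$h_{\mathbf P}=R\Big(\frac d{dt}\Big)H_{\mathbf P},\qquad R(z)=\prod_{j=1}^{|A_+|-1}\frac{j-\frac12-z}{j}\ \prod_{j=1}^{|A_-|-1}\frac{j-\frac12+z}{j}.$$

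*Proof.* For $y,z>0$ we have $g_t(y,z)=\sqrt{yz}\,e^{-|t-\log(z/y)|/2}$. Its Fourier transform in $t$ is $y^{1/2+\mathrm i\xi}z^{1/2-\mathrm i\xi}/(\frac14+\xi^2)$. Since $I_{\mathbf P}(\sqrt{a_+a_-})\le\frac12$,
$$|\hat h_{\mathbf P}(\xi)|\le\frac{1}{2(\frac14+\xi^2)}.\tag{3}$$
For fixed $x$, the pair $(M_+,M_-)$ has the law of $(a_+/U_+,a_-/U_-)$, with independent variables $U_\pm$ as in Lemma 3. Fubini's theorem therefore gives
$$\hat H_{\mathbf P}(\xi)=\hat h_{\mathbf P}(\xi)\,\Lambda_{|A_+|-1}(-\tfrac12-\mathrm i\xi)\,\Lambda_{|A_-|-1}(-\tfrac12+\mathrm i\xi)=\frac{\hat h_{\mathbf P}(\xi)}{R(\mathrm i\xi)}.$$
This is $O(|\xi|^{-K})$. Both $h_{\mathbf P}$ and $H_{\mathbf P}$ are continuous, so Fourier inversion concludes. ∎

**Remark 5.** With two distributions, $R=1$ and the weights $\theta_i$ equal $1$. Each further distribution adds one derivative to the formula.

### 3.2 Stability of the inversion

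Exact inclusion-exclusion can amplify errors by a factor exponential in $K$, so we use an approximate version. The underlying degree bound is due to Buhrman et al. (1999), and coefficient bounds of this type appear in Sherstov (2018).

**Lemma 6.** *For each integer $1\le k\le K$, there is a function $f(s)=\sum_{j=1}^Kf_j\binom sj/\binom Kj$ such that $\sum_j|f_j|\le e^{C\sqrt{Kk}}$, $f(s)=1$ for $s=1,\dots,k$, and $|f(s)-1|\le e^{-k}$ for $s=k+1,\dots,K$.*

*Proof.* See Appendix A. ∎

We also fix the probability density $\kappa(t)\propto(\sin(t/4)/t)^4$. Its Fourier transform is supported in $[-1,1]$, its derivatives are integrable, and it extends to an entire function with $|\kappa(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-4}$.

**Proposition 7.** *If $\ell\le K$, then $\omega_K(\varepsilon)\le CK/\ell^2$. If $\ell\ge K$, then $\omega_K(\varepsilon)\le C(\varepsilon\ell)^{1/(K-1)}/K$.*

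*Proof.* Assume $d_{\rm PR}\le\varepsilon$, and put $h=h_{\mathbf P}-h_{\mathbf P'}$ and $H=H_{\mathbf P}-H_{\mathbf P'}$. By (2), it suffices to bound $|h(0)|$.

*Step 1: fixed weights.* Fix $t$, $\theta$ and $k$, and take $f$ from Lemma 6. Let $y_i=e^{\pm t/2}v_ix_i/\theta_i$ for $i\in A_\pm$, and let $N_\pm(\tau)$ count the indices $i\in A_\pm$ with $y_i>\tau$. We compare
$$g=g_t(M_+,M_-)=\int_0^\infty\mathbf 1_{N_+\ge1}\mathbf 1_{N_-\ge1}\,d\tau\qquad\text{with}\qquad G=\int_0^\infty f(N_+)f(N_-)\,d\tau.$$
Since $f(0)=0$, we have $|G-g|\le3e^{-k}g$ and $0\le G\le2g$. If $k=K$, then $G=g$.

For $j,j'\ge1$, the integral of $\binom{N_+}j\binom{N_-}{j'}$ is the sum of $\min_Sy_i$ over the sets $S$ with $j$ elements in $A_+$ and $j'$ in $A_-$. Hence $G$ is a linear combination of such minima, with absolute coefficients summing to at most $(\sum_j|f_j|)^2\le e^{C\sqrt{Kk}}$. Put
$$\eta=e^{C\sqrt{Kk}}\varepsilon,\qquad W_\pm=\sum_{i\in A_\pm}v_i/\theta_i,\qquad X_\pm=e^{\pm t/2}W_\pm.$$
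Eq. (1) gives $|\nu(G)|\le\eta(X_++X_-)$. For both families, $0\le I(G)\le2\min(X_+,X_-)$. Therefore
$$|\nu(G)|\le2\min\big(\eta\max(X_+,X_-),\ \min(X_+,X_-)\big).\tag{4}$$

*Step 2: averaging.* The variables $W_\pm$ are independent. As $W_\pm\le1/\min_{A_\pm}\theta_i$, they satisfy $\Pr(W_\pm>s)\le K^2/s$, whence $\mathbb E\sqrt{W_\pm}\le2K$. After a shift of $t$, the integral over $t$ of the right side of (4) equals
$$2\sqrt{W_+W_-}\int\min(\eta e^{|t|/2},e^{-|t|/2})\,dt\le16\sqrt{\eta W_+W_-}.$$
Also, $\|H_{\mathbf P}\|_1=\hat H_{\mathbf P}(0)\le2/R(0)$ by (3), and likewise for $\mathbf P'$. It follows that
$$\|H\|_1\le12e^{-k}/R(0)+64K^2\sqrt\eta.\tag{5}$$

The right side of (4) is also at most $2e^{|t|/2}[\min(\eta W_+,W_-)+\min(\eta W_-,W_+)]$. Each of these two minima has expectation at most
$$\int_0^\infty\min(1,\eta K^2/s)\min(1,K^2/s)\,ds\le K^2\eta\big(2+\max(0,\log(1/\eta))\big)\le2K^2\eta\ell.$$
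Taking $k=K$, we obtain
$$|H(t)|\le C^K\varepsilon\ell\,e^{|t|/2}.\tag{6}$$

*Step 3: the case $\ell\le K$.* We have $0<R(0)\le1$ and
$$\frac{|R(\mathrm i\xi)|}{R(0)}\le\prod_{j\ge1}\Big(1+\frac{\xi^2}{(j-1/2)^2}\Big)=\cosh(\pi\xi).$$
Theorem 4 and (5) then give, for an absolute constant $C_1\ge1$,
$$|\hat h(\xi)|\le e^{\pi|\xi|}\big(12e^{-k}+e^{C_1\sqrt{Kk}}\sqrt\varepsilon\big).$$
Take $k=\lfloor\ell^2/(16C_1^2K)\rfloor$, which is at most $\ell/4$. If $k=0$, the claim follows from $d_{\rm LD}\le1$. Otherwise $|\hat h(\xi)|\le14e^{\pi|\xi|-k}$. We use this for $|\xi|\le k/(2\pi)$, and the bound $|\hat h(\xi)|\le\xi^{-2}$ from (3) elsewhere. This yields $|h(0)|\le Ce^{-k/2}+C/k\le CK/\ell^2$.

*Step 4: the case $\ell\ge K$.* Let $\rho\ge1$, $r=K\rho$ and $\chi(t)=r\kappa(rt)e^{-t^2}$. Since $|\partial_tg_t|=g_t/2$ almost everywhere, $h$ is $1$-Lipschitz and bounded by $1$. Hence $|h(0)-\int\chi h|\le C/r$. By Theorem 4,
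$$\int\chi h=\int H\cdot R\Big(-\frac d{dt}\Big)\chi.$$
For $0\le j\le K$, Cauchy's estimate on a circle of radius $K/r\le1$ gives
$$|\chi^{(j)}(t)|\le j!\,(r/K)^j\cdot Cr\,e^K(1+K)^4(1+r|t|)^{-4}e^{-t^2+2|t|}.$$
Thus $\int|\chi^{(j)}|e^{|t|/2}dt\le C^Kr^j$. The absolute coefficients of $R(-z)$ are at most those of $\prod_{j<|A_+|}(1+z/j)\prod_{j<|A_-|}(1+z/j)$. At $z=r$, this product is at most
$$\frac{(2r)^{K-2}}{(|A_+|-1)!\,(|A_-|-1)!}\le\frac{(4r)^{K-2}}{(K-2)!}\le C^K\rho^{K-2}.$$
With (6) and $K\ge3$, we get for an absolute constant $C_2$
$$|h(0)|\le\frac1K\Big(\frac C\rho+(C_2\rho)^{K-2}\varepsilon\ell\Big).$$
If $\rho=(\varepsilon\ell)^{-1/(K-1)}/C_2$ is at least $1$, this proves the claim. Otherwise $(\varepsilon\ell)^{1/(K-1)}>1/C_2$, and the claim follows from $\omega_K(\varepsilon)\le\omega_K(e^{1-K})\le C/K$, by Step 3. ∎

### 3.3 Two constructions

Let $m=K-1$. We regard $P_1,\dots,P_m$ as sources and $P_K$ as a target. With $\bar x=\frac1m\sum_{i\le m}x_i$, Eq. (2) gives
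$$\Delta:=|\nu(\min(\bar x,x_K))|\le2d_{\rm LD}.\tag{7}$$

**Lemma 8.** *Let $\sigma=\sigma_+-\sigma_-$ be a finite signed measure on $\mathbb R_+^K$ with $\int x_i\,d\sigma_\pm\le1$ for all $i$. There are two families such that $\nu(g)=\sigma(g):=\int g\,d\sigma$ whenever $g$ vanishes on the coordinate axes.*

*Proof.* Obtain $\mu_\pm$ by adding to $\sigma_\pm$ an atom of mass $1-\int x_i\,d\sigma_\pm$ at each basis vector $e_i$. Set $dP_i=x_i\,d\mu_+$ and $dP_i'=x_i\,d\mu_-$. ∎

The lemma covers $\Delta$ and every $B_\pi$ with $|S|\ge2$. Singletons contribute nothing to $d_{\rm PR}$.

In the first construction, the two families differ by a rapid oscillation in the ratio of the target to the mean of the sources. One source is spread over many orders of magnitude, which produces the logarithm.

**Proposition 9.** *For every $\rho\ge16$, there are two families with*
$$d_{\rm PR}\le\frac{(2/\rho)^{m}}{\log\rho}\qquad\text{and}\qquad\Delta\ge\frac c{K\rho}.$$

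*Proof.* Put $r=m\rho$ and $N=m\sqrt\rho$.

*The target.* Define
$$\varphi(t)=r^{-1}\kappa(rt)\cos(3rt)e^{-t^2},\qquad\Phi(q)=q\,\varphi(\log q),\qquad\psi=-\Phi''.$$
Both $\Phi$ and $\Phi'$ vanish at $0$ and at infinity. Hence
$$\int_0^\infty\psi=0,\qquad\int_0^\infty\min(y,q)\psi(q)\,dq=\Phi(y).$$
Moreover, $\int_0^\infty(1+q)|\psi|\,dq=\int(1+e^t)|\varphi'+\varphi''|\,dt\le C$.

The function $\hat\varphi$ is the convolution of the $\mathcal N(0,2)$ density with a function supported in $\{2r\le|\xi|\le4r\}$ whose $L^1$ norm is at most $C/r$. Therefore
$$\|\hat\varphi\|_1\le C/r,\qquad\int_{|\xi|<r}|\hat\varphi|\le Ce^{-r^2/4}/r.\tag{8}$$

*The sources.* Consider the entire function
$$w(y)=\frac1{m\log\rho}\int_m^Nzy\,e^{-zy}dz.$$
The $j$-th derivative of the integrand in $y$ is $(-z)^j(zy-j)e^{-zy}$. For $y\ge0$, we deduce
$$w(0)=0,\qquad0\le y\,w(y)\le\frac1{m\log\rho},\qquad|w^{(j)}(y)|\le\frac{N^{j+1}}{m\log\rho}.\tag{9}$$
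Let $\theta$ be uniform on the simplex of $\mathbb R^m$. The density of $\theta_1$ is at most $m$, and it is at least $m/(2e)$ on $[0,1/m]$. For $z\ge m$, this gives $cm/z\le\mathbb E[z\theta_1e^{-z\theta_1}]\le m/z$. Hence $c\le\mathbb Ew(\theta_1)\le\frac12$.

We also have $\mathbb E[m\theta_iw(\theta_1)]\le1$ for all $i$. For $i=1$ this follows from (9). For $i>1$ it follows from $\mathbb E[m\theta_i\mid\theta_1]\le2$.

For a small absolute constant $c_0$, Lemma 8 thus applies to
$$\sigma(g)=c_0\,\mathbb E\Big[w(\theta_1)\int_0^\infty g(m\theta,q)\,\psi(q)\,dq\Big].$$
Here $\bar x=1$, so $\Delta=c_0\,\mathbb Ew(\theta_1)\,\kappa(0)/r\ge c/(K\rho)$.

*The PR surfaces.* If the support of $\pi$ omits the target, then $\sigma(\min_S\pi_ix_i)=0$ because $\int\psi=0$. Otherwise write $S=S_0\cup\{K\}$, where $S_0$ is a nonempty set of sources. Let $b$ be the probability vector proportional to $1/\pi_i$ on $S_0$ and zero elsewhere. Then $\min_{S_0}\pi_im\theta_i=\gamma U$, with $U$ as in Lemma 3 and $\gamma=m\pi_ib_i$ for every $i\in S_0$. By (9),
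$$\gamma\le m,\qquad\gamma\,w(b_1)\le1/\log\rho,\tag{10}$$
since either $b_1=0$ or $\gamma\le mb_1$.

The integral over $q$ equals $\pi_K\Phi(\gamma U/\pi_K)=\gamma U\varphi(\log(\gamma U/\pi_K))$. Fourier inversion gives
$$\big|\sigma(\min_S\pi_ix_i)\big|\le c_0\,\gamma\int|\hat\varphi(\xi)|\,\big|\mathbb E[w(\theta_1)U^{1+\mathrm i\xi}]\big|\,d\xi.\tag{11}$$
By Lemma 3 and Taylor's formula at $b_1$,
$$\mathbb E[w(\theta_1)\mathbf 1_{U\ge y}]=(1-y)^{m-1}\,\mathbb E\,w\big(b_1+(1-y)(\theta_1-b_1)\big)=\sum_{j\ge0}w_j(1-y)^{m-1+j},$$
where $|w_j|\le|w^{(j)}(b_1)|/j!$. Integrating against $sy^{s-1}dy$ with $s=1+\mathrm i\xi$ yields
$$\mathbb E[w(\theta_1)U^s]=\sum_{j\ge0}w_j\Lambda_{m-1+j}(s).$$
We have $|\Lambda_n(s)|\le n!/|\xi|^n$ and $(m-1+j)!\le2^{m-1+j}(m-1)!\,j!$. So for $|\xi|\ge r$, using $2N/r=2/\sqrt\rho\le\frac12$,
$$|\mathbb E[w(\theta_1)U^s]|\le\Big(\frac2\rho\Big)^{m-1}\Big[w(b_1)+\frac N{m\log\rho}\sum_{j\ge1}\Big(\frac{2N}r\Big)^j\Big]\le\Big(\frac2\rho\Big)^{m-1}\Big[w(b_1)+\frac4{\log\rho}\Big].$$
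By (8) and (10), these frequencies contribute at most $Cc_0(2/\rho)^m/\log\rho$ to (11). The others contribute at most $Cc_0e^{-r^2/4}/\rho\le Cc_0\rho^{-m}/\log\rho$. It remains to choose $c_0$ small enough. ∎

The second construction has a finite sample space. Given a function $\psi$ on the integers $1\le s\le m/2$ and a number $s_0>0$, put
$$\sigma(g)=\sum_s\frac{\psi(s)}s\,\mathbb E\,g(m\mathbf 1_{T_s},s_0),\tag{12}$$
where $T_s$ is a uniformly random set of $s$ sources. Writing $\psi_\pm$ for the positive and negative parts of $\psi$,
$$\int x_i\,d\sigma_\pm=\sum_s\psi_\pm(s)\quad(i\le m),\qquad\int x_K\,d\sigma_\pm=\sum_s\psi_\pm(s)\frac{s_0}s.\tag{13}$$

**Lemma 10.** *If $\psi$ is orthogonal to all polynomials of degree less than $D$, then $|\sigma(\min_S\pi_ix_i)|\le2^{-D}\|\psi\|_1$ for every $\pi$ with $|S|\ge2$.*

*Proof.* Let $S$ contain $j\ge1$ sources. The minimum equals a constant $\gamma\le m$ if $T_s$ contains all of them, and it vanishes otherwise. Thus
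$$\sigma(\min_S\pi_ix_i)=\frac\gamma m\sum_s\psi(s)\prod_{i=1}^{j-1}\frac{s-i}{m-i}.$$
The sum vanishes if $j-1<D$. In all cases the product lies in $[0,2^{1-j}]$. ∎

**Proposition 11.** *There is an absolute constant $c_1>0$ such that, for every integer $3\le k\le m/20$, some pair of families satisfies $d_{\rm PR}\le e^{-c_1\sqrt{Kk}}$ and $\Delta\ge c/k$.*

*Proof.* We use the following case of the theorem of Paturi (1992). If $1\le k\le n/2$, every real polynomial that is within $1/3$ of $\mathbf 1_{s=k}$ on $\{0,\dots,n\}$ has degree at least $D=c\sqrt{nk}$.

Take $n=\lfloor m/4\rfloor$. By duality in $\mathbb R^{n+1}$ and a shift by $k+1$, there is a function $\phi$ on $\{k+1,\dots,n+k+1\}$ that is orthogonal to the polynomials of degree less than $D$ and satisfies
$$\|\phi\|_1=1,\qquad\phi(s_0)>\tfrac13,\qquad s_0=2k+1\ge7.$$
Let $\psi(s)=\frac1{12}(\phi(s-1)-2\phi(s)+\phi(s+1))$. It has the same orthogonality property, it is supported in $[k,m/2]$, and $\|\psi\|_1\le\frac13$. Since $s_0/k\le3$, Eq. (13) shows that Lemma 8 applies to (12). Lemma 10 gives $d_{\rm PR}\le2^{-D}\le e^{-c_1\sqrt{Kk}}$.

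Next, $\Delta=|\sum_s\psi(s)\min(1,s_0/s)|$. The centered second difference of $\min(1,s_0/s)$ vanishes for $s<s_0$ and equals $-1/(s_0+1)$ at $s_0$. For $s>s_0$, it equals $2s_0/(s^3-s)\le\frac2{9(s_0+1)}$. Summation by parts gives
$$\Delta\ge\frac1{12(s_0+1)}\Big(\frac13-\frac23\cdot\frac29\Big)\ge\frac ck.\qquad∎$$

### 3.4 Precision-recall surfaces vs Lorenz diagrams

We can now prove our main result.

**Theorem 12.** *For all $K\ge3$ and $\varepsilon\in(0,1]$, with absolute implied constants,*
$$\omega_K(\varepsilon)\asymp\begin{cases}1&\text{if }\ell\le\sqrt K,\\[2pt] K/\ell^2&\text{if }\sqrt K\le\ell\le K,\\[2pt] (\varepsilon\ell)^{1/(K-1)}/K&\text{if }\ell\ge K.\end{cases}$$
*The same estimate holds for $\sup\{\Delta:d_{\rm PR}\le\varepsilon\}$.*

*Proof.* The upper bounds follow from Proposition 7, from $d_{\rm LD}\le1$ and from (7). By (7), it remains to bound $\Delta$ from below.

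Apply Proposition 9 with $\rho=16(\varepsilon\ell)^{-1/m}$. Then $m\log\rho=m\log16+\ell-1-\log\ell\ge\ell/2$. Therefore
$$d_{\rm PR}\le2m\,8^{-m}\varepsilon\le2^{-K}\varepsilon,\qquad\Delta\ge c\,(\varepsilon\ell)^{1/m}/K.\tag{14}$$
This settles the case $\ell\ge K$. When $\ell\le K$, it gives $\Delta\ge c/K$, because $\varepsilon^{1/m}\ge1/e$.

For $\ell\le K$, let $k=\max(3,\lceil\ell^2/(c_1^2K)\rceil)$, so that $1/k\asymp\min(1,K/\ell^2)$. If $k\le m/20$, Proposition 11 gives $d_{\rm PR}\le e^{-\ell}\le\varepsilon$ and $\Delta\ge c/k$. If $k>m/20$, the bound $c/K$ suffices. ∎

For three distributions, the modulus is thus of order $\sqrt{\varepsilon\log(e/\varepsilon)}$. For many distributions, a Lorenz accuracy $\delta\in[C/K,c]$ requires $\log(1/\varepsilon)$ to be of order $\sqrt{K/\delta}$. Replacing $B_\pi$ by the $F^1$ score in Definition 1 changes $d_{\rm PR}$ by a factor of at most $K$, which affects only the constants of the theorem.

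### 3.5 ROC bodies vs Lorenz diagrams

The ROC body provides maxima directly, so the threshold $\sqrt K$ disappears.

**Theorem 13.** *Let $K\ge3$ and $\varepsilon\le K^{-5}$. Then $\omega_K^{\rm ROC}(\varepsilon)\asymp1/\ell$ if $\ell\le K$, and $\omega_K^{\rm ROC}(\varepsilon)\asymp(\varepsilon\ell)^{1/(K-1)}/K$ if $\ell\ge K$.*

*Proof.* Assume $d_{\rm ROC}\le\varepsilon$ and follow the proof of Proposition 7. The identity $\min(y,z)=y+z-\max(y,z)$ shows that (4) holds with $G=g$ and $\eta=2\varepsilon$. Step 2 then gives (6), as well as $\|H\|_1\le64K^2\sqrt{2\varepsilon}\le C\varepsilon^{1/10}$. Splitting the frequencies at $\ell/(20\pi)$ in Step 3 yields $d_{\rm LD}\le C/\ell$, whatever the value of $\ell$. Step 4 is unchanged, with this last bound covering its case $\rho<1$.

For the lower bounds, inclusion-exclusion gives $d_{\rm ROC}\le2^Kd_{\rm PR}$. So the families of (14) satisfy $d_{\rm ROC}\le\varepsilon$. This settles the case $\ell\ge K$, and it gives $\omega_K^{\rm ROC}(\varepsilon)\ge c/K$ for $\ell\le K$.

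Next, approximate $\max_iv_ix_i$ by $\int_0^\infty f(\#\{i:v_ix_i>\tau\})\,d\tau$, where $f$ comes from Lemma 6 with parameter $k'\le K$. As in Step 1,
$$d_{\rm ROC}\le2e^{-k'}+e^{C\sqrt{Kk'}}d_{\rm PR}.$$
Take $k'=\lceil\ell\rceil+1$ and $k=C_3k'$, where $C_3$ is a large absolute integer. If $k\le m/20$, the families of Proposition 11 satisfy $d_{\rm ROC}\le3e^{-k'}\le\varepsilon$ and $\Delta\ge c/\ell$. Otherwise $\ell\ge cK$, and the bound $c/K$ suffices. ∎

## 4. Links with domain adaptation

Let $P$ be a source, $Q$ a target, and $E$ the set on which a classifier errs. The bound of Siry et al. (2023) is obtained by optimizing over $\lambda\ge0$ in
$$Q(E)\le\lambda P(E)+1-\alpha_\lambda,\qquad\alpha_\lambda=(\lambda P\wedge Q)(\Omega).$$
With several sources, one can apply it to $Q=P_K$ and to the pooled source $\bar P=\frac1m\sum_{i\le m}P_i$. The quantity $\Delta$ is then the gap between the additive terms of two families at $\lambda=1$. Theorem 12 thus gives the worst-case accuracy with which PR surfaces determine this term.

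In the first regime, the uncertainty covers almost the whole interval $[0,1]$.

**Proposition 14.** *Let $0<\delta<1/2$ and $K\ge C/\delta^2$. There are two families on a finite space, with $d_{\rm PR}\le e^{-c\delta\sqrt K}$, such that:*

1. *in the first, $Q(E)\le\bar P(E)+\delta$ for every set $E$;*
2. *in the second, some set has probability $0$ under every source and at least $1-\delta$ under the target.*

*Proof.* Let $J=\lceil1/\delta\rceil$, $n=\lfloor(m/2-1)/J\rfloor$ and $D=\lfloor\sqrt{\delta n/2}\rfloor$, so that $D\ge c\delta\sqrt K$. By Markov's inequality, a polynomial $f$ of degree at most $D$ satisfies $\|f'\|\le2D^2\|f\|/n\le\delta\|f\|$, for the supremum norm on $[0,n]$. Hence
$$(1-\delta)|f(0)|\le(1-\delta)\|f\|\le\max_{j=1,\dots,n}|f(j)|.$$
By the Hahn-Banach theorem, there are weights with $\sum_{j=1}^n|z_j|\le1$ such that $(1-\delta)f(0)=\sum_jz_jf(j)$ for all these polynomials.

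Use (12) with $s_0=1$, $\psi(1)=1-\delta$, $\psi(1+Jj)=-z_j$, and $\psi=0$ elsewhere. Then $\psi$ is orthogonal to the polynomials of degree at most $D$, and $\|\psi\|_1\le2$. In particular $\sum_s\psi_\pm(s)\le1$. Lemmas 8 and 10 give two families with $d_{\rm PR}\le2^{-D}$.

In the first family, the term $s=1$ alone gives $(\bar P\wedge Q)(\Omega)\ge1-\delta$. In the second, (13) gives $\int x_K\,d\sigma_-\le1/(1+J)\le\delta$. The point $e_K$ therefore has target probability at least $1-\delta$, and no source charges it. ∎

Transfer is nearly lossless in the first family, while in the second a classifier can be perfect on all sources and almost always wrong on the target. To certify transfer from pooled sources, one should therefore evaluate the PR curve of the pooled distribution directly.

## 5. Conclusion

The equivalence between PR and Lorenz curves extends to any number of distributions through an explicit formula. Its Lipschitz stability holds only for two, and we have determined the loss up to absolute constants for every $K$ and every accuracy. Our statements concern population quantities and the recovery of the Lorenz diagram. We have not treated the reverse conversion, estimation from samples, or ROC bodies known less accurately than $K^{-5}$.

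## Appendix A. Proof of Lemma 6

We move the first zeros of a Chebyshev polynomial to the integers, a device that goes back to Kahn et al. (1996). Let $L=\lceil3\sqrt{Kk}\rceil$. The Chebyshev polynomial of degree $L$, evaluated at $1-2s/K$, equals
$$T(s)=\prod_{j=1}^L(1-s/z_j),\qquad z_j=K\sin^2\frac{(2j-1)\pi}{4L}.$$
It is bounded by $1$ on $[0,K]$. For $j\le k$, we have $z_j\le\pi^2j^2/(36k)\le j/e$. Define
$$1-f(s)=\prod_{j\le k}(1-s/j)\prod_{k<j\le L}(1-s/z_j).$$
Then $f(0)=0$ and $f(1)=\dots=f(k)=1$. For $k<s\le K$,
$$|1-f(s)|=|T(s)|\prod_{j\le k}\frac{z_j}j\cdot\frac{s-j}{s-z_j}\le e^{-k}.$$

On $\{0,\dots,K\}$, Newton's formula writes $f$ in the required form, with $f_j=0$ for $j>L$. If $Z$ is binomial with parameters $K$ and $y\in[0,1]$, then $\sum_jf_jy^j=\mathbb Ef(Z)\in[0,2]$. By Bernstein's growth lemma, a polynomial of degree at most $L$ that is bounded by $2$ on $[0,1]$ is bounded by $2\cdot7^L$ on the unit circle. Cauchy's estimate gives $\sum_j|f_j|\le2L\,7^L\le e^{C\sqrt{Kk}}$. ∎
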